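\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\field}{{\mathbb F}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\dd}{{\bf d}}

\begin{document}

\title[Discoordination and Linear Coded Caching]
{Discoordination along a Canonical Chain, and the Optimal Rate of
Coded Caching with Linear Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The first part of this article concerns linear algebra. We match each of
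$K$ subspaces at random with one of $N\ge K$ independent subspaces, and
form the Harder--Narasimhan chain of the $K$ sums. We show that the
average total discoordination between this chain and the matched pairs
has a bound that does not depend on $K$ or $N$.

The second part applies this to coded caching with $N$ documents and $K$
users, where the caches are linear, of size $M$, and the broadcasts are
arbitrary. Suppose that $t=KM/N$ is an integer with $1\le t\le K$. We
prove that the Maddah-Ali--Niesen rate $(K-t)/(t+1)$ is exactly optimal
if $N\ge 3(K+1)$, and is optimal up to an additive $K/(N(t+1))$ for every
$N\ge K$. For $K\ge N$ and every $M$, the optimal rate lies between
$N/(1+M)-1$ and $N/(1+M)$. For $N=K$, linear broadcasts, and demands
with distinct entries, we also give a duality that exchanges $M$ and
$1/M$.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

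\section{Introduction}

In the coded caching problem of Maddah-Ali and Niesen \cite{MN}, a server
holds $N$ documents, and each of $K$ users fills a cache whose size is
that of $M$ documents. Each user then names one document. The server
answers all users with a single broadcast, whose size is that of $R$
documents. When $t=KM/N$ is an integer, the scheme of \cite{MN} achieves
$R=(K-t)/(t+1)$, that is,
\begin{equation}\label{eq_hyperbola}
(1+t)(1+R)=K+1 .
\end{equation}
For $N\ge K$ this is optimal among schemes whose caches store plain bits
of the documents \cite{WTP,YMAuncoded}. A basic question is whether one
can do better by storing linear combinations of bits.

Friedman and Tootooni \cite{FT} approached linear caching through
{\em discoordination}, which measures how far a family of subspaces is
from having a common adapted basis. Their caching bounds are for
$N=K=3$, and contain discoordination terms that must then be estimated.
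In this article we control such terms for all $N$ and $K$.

\subsection{Main Results in Linear Algebra}

Every family of subspaces has a canonical increasing chain of subspaces
$L_c$, $c\ge 0$, its Harder--Narasimhan filtration. Let $W_1,\ldots,W_N$
be independent subspaces of dimension $F$, and let $Z_1,\ldots,Z_K$ be
arbitrary, with $K\le N$. Choose distinct $d_1,\ldots,d_K$ at random, and
take the chain of the subspaces $Z_k+W_{d_k}$.
Theorem~\ref{th_discoord} implies that
$$
\EE\sum_{k=1}^K\int_0^1 {\rm DisCoord}(Z_k,W_{d_k},L_c)\,dc\ \le\ F .
$$
The trivial bound is $KF$. The difficulty is that $L_c$ depends on all of
the $d_k$.\subsection{Main Results in Coded Caching}

Suppose that the caches are linear functions of the documents, and allow
any broadcast. For $K\le N$ and every real $t=KM/N$ we prove that
$$
(1+t)(1+R)\ \ge\ K+1-K/N .
$$
If $t\ge1$ and $N\ge3(K+1)$, we prove the same with the term $K/N$
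removed. In that range the corner points \eqref{eq_hyperbola} are
therefore exactly optimal. For $K\ge N$ we give a linear scheme of rate
$N/(1+M)$, which is within one document of our lower bound.

We have not been able to remove $K/N$ for all $N\ge K$; in particular we
do not remove it for $N=K$. We also do not determine the optimal rate
between corner points when $K<N$, and our lower bounds do not cover
non-linear caches.

\subsection{Historical Context}

Yu, Maddah-Ali, and Avestimehr \cite{YMA} determined the optimal rate of
unrestricted schemes to within a factor of $2.00884$. For large $N$ they
obtained exact results when $K\le5$, and when the caches hold roughly
half of the library or more. We know of no published bound for linear
caches that removes the constant factor for general $K$ and $t$.

Coded caches do help: see \cite{CFL,GV} for $t<1$. The case $N=K=3$ was
studied in \cite{Tian,FT}. Its linear trade-off was found by Cao and Xu
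\cite{CX} with the aid of a computer, and its non-linear trade-off is
still open \cite{Tun}.

Several of our tools are standard. The chain $L_c$ comes from
\cite{HN,FW}, and is the subspace analog of the principal partition of a
polymatroid \cite{Fuj}. Its monotonicity is an instance of the principle
of Topkis \cite{Top}. Lemma~\ref{le_BL} is a known discrete
Brascamp--Lieb inequality \cite{Christ}. The scheme for $K\ge N$ uses
interference alignment \cite{CJ}, and was suggested by the rate that Yao
and Jafar \cite{YJ} obtain for a single generic linear broadcast problem.
The main new ingredients are the exchange lemma
(Lemma~\ref{le_exchange}), its use in Section~\ref{se_lower}, and the
duality of Section~\ref{se_dual}.

\subsection{Organization of this Article}

Section~\ref{se_notation} fixes notation. Section~\ref{se_main} defines
the canonical chain and states our theorems. Section~\ref{se_exchange}
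proves the results in linear algebra. Section~\ref{se_one} bounds the
size of a single broadcast in terms of the chain, and
Section~\ref{se_lower} deduces the lower bounds on $R$.
Sections~\ref{se_scheme} and~\ref{se_dual} give the scheme and the
duality, and Section~\ref{se_conclusion} lists some open problems.

\section{Basic Notation and Conventions}\label{se_notation}

As in \cite{FT}, an {\em $\field$-universe} is a finite-dimensional
vector space, $\cU$, over a field, $\field$, and $[n]=\{1,\ldots,n\}$.
For subspaces $A,B,L\subset\cU$ we write
$$
\dim(A|L)=\dim(A+L)-\dim L,\qquad
I(A;B|L)=\dim(A|L)-\dim(A|B+L).
$$
The first quantity is non-increasing in $L$, and the second is symmetric
in $A$ and $B$.

The discoordination of $A_1,\ldots,A_m$ is the minimum, over linearly
independent sets $S$, of $\sum_i(\dim A_i-|S\cap A_i|)$. It is shown in
\cite{FT} that
\begin{equation}\label{eq_FT}
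I(A;B|L)=\dim(A\cap B\,|\,L)+{\rm DisCoord}(A,B,L).
\end{equation}
We use \eqref{eq_FT} only to interpret our results.

If $\field$ is finite, the {\em source} is a uniformly random element of
$\cU^*$. We identify a subspace $A$ with the restriction of the source to
$A$. Entropies are to the base $|\field|$, so $H(A)=\dim A$.

\begin{definition}\label{de_scheme}
Let $\cU$ be the direct sum of subspaces $W_1,\ldots,W_N$, each of
dimension $F\ge1$, over a finite field. A {\em scheme with linear
placement that achieves $(M,R)$} consists of
\begin{enumerate}
\item subspaces $Z_1,\ldots,Z_K\subset\cU$ of dimension at most $MF$; and
\item for each $\dd\in[N]^K$, a random variable $X_\dd$ with
$H(X_\dd)\le RF$, such that $(Z_k,X_\dd)$ determines $W_{d_k}$ for all
$k\in[K]$.
\end{enumerate}
The scheme is {\em linear} if each $X_\dd$ is also a subspace. In this
case (2) says that $\dim X_\dd\le RF$ and $W_{d_k}\subset Z_k+X_\dd$, and
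we allow $\field$ to be any field.
\end{definition}

For $c\in[0,\infty]$ we write $\hat c=c/(1+c)$, with $\hat\infty=1$.

\section{Canonical Chains, and Main Results}\label{se_main}

In this section we collect the facts about canonical chains that we
need, and then state our theorems.

\subsection{The Canonical Chain}

\begin{definition}
Let $\cA=(A_1,\ldots,A_K)$ be a family of subspaces of $\cU$, and let
$B\subset\cU$ be a subspace. For $c\ge0$ and a subspace $Y$, set
$$
\phi_c(Y)=\dim Y+c\sum_k\dim(A_k|Y).
$$
Let $L_c(\cA,B)$ be a minimizer of $\phi_c$ among subspaces $Y\supset B$,
of the largest possible dimension. We write $L_c(\cA)$ for $L_c(\cA,0)$.
\end{definition}

\begin{lemma}[Monotonicity]\label{le_mono}
Let $c\le c'$, $B\subset B'$, and $A_k\subset A'_k+B'$ for all $k$. Then
every minimizer of $\phi_c$ over $Y\supset B$ lies in
$L_{c'}(\cA',B')$. In particular $L_c(\cA,B)$ is unique, and is
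non-decreasing in $c$.
\end{lemma}

\begin{proof}
Let $L$ be such a minimizer and $L'=L_{c'}(\cA',B')$. Since
$\phi_c(L)\le\phi_c(L\cap L')$,
$$
\dim(L|L')\le c\sum_k\dim\bigl((A_k\cap L)/(A_k\cap L\cap L')\bigr).
$$
The $k$-th quotient embeds in $\bigl((A'_k+L')\cap(L+L')\bigr)/L'$, whose
dimension is $\dim(A'_k|L')-\dim(A'_k|L+L')$. Hence $L+L'$ is also a
minimizer for $(\cA',B',c')$, and so it equals $L'$.
\end{proof}

\begin{lemma}\label{le_chain}
Write $L_c=L_c(\cA,B)$.
\begin{enumerate}
\item $L_0=B$, and $L_c=B+\sum_kA_k$ for $c\ge1$.
\item There are $0=c_0<c_1<\cdots<c_s\le1$ and subspaces
$L^0\subset\cdots\subset L^s$ with $L_c=L^i$ for $c_i\le c<c_{i+1}$, where
$c_{s+1}=\infty$. For $i\ge1$, both $L^{i-1}$ and $L^i$ minimize
$\phi_{c_i}$; hence
\begin{equation}\label{eq_tie}
\dim(L^i/L^{i-1})=c_i\sum_k\bigl(\dim(A_k|L^{i-1})-\dim(A_k|L^i)\bigr).
\end{equation}
\item $\phi_c(L_c)=\dim B+\int_0^c\sum_k\dim(A_k|L_x)\,dx$.
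\item If $\cA'$ is obtained from $\cA$ by replacing one member with an
arbitrary subspace, then $L_{\hat c}(\cA')\subset L_c(\cA)$ for
$0\le c<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $c\ge1$ we have $\phi_c(Y+A_k)\le\phi_c(Y)$, which gives (1).

The function $c\mapsto\phi_c(L_c)$ is the minimum of finitely many affine
functions. So its derivative is $\sum_k\dim(A_k|L_c)$ for all but
finitely many $c$, which gives (3). A minimizer on an open interval is
also a minimizer at its endpoints. Together with Lemma~\ref{le_mono},
this gives (2).

For (4), append $\cU$ to the family $\cA$. At the parameter $\hat c$, the
function to be minimized becomes $\phi_c(Y)/(1+c)+\hat c\dim\cU$, so its
largest minimizer is $L_c(\cA)$. Append $0$ to $\cA'$. After reordering,
each member of this family lies in the corresponding member of
$(\cA,\cU)$, so Lemma~\ref{le_mono} applies.
\end{proof}

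\subsection{The Main Theorems}

Let $W_1,\ldots,W_N$ be independent subspaces of dimension $F$, and let
$Z_1,\ldots,Z_K$ be any subspaces. For $\dd\in[N]^K$ we set
$$
U^\dd_k=Z_k+W_{d_k},\qquad L^\dd_c=L_c(U^\dd_1,\ldots,U^\dd_K).
$$
For $K\le N$, a {\em random demand} is a uniformly random $\dd$ with
distinct entries.

\begin{theorem}\label{th_discoord}
If $K\le N$ and $\dd$ is a random demand, then
$$
\EE\sum_{k=1}^K\int_0^1 I\bigl(Z_k;W_{d_k}\bigm|L^\dd_c\bigr)\,dc\le F .
$$
\end{theorem}

\begin{example}
Let $N=K$ and $Z_k=W_k$. The documents on a cycle of $\dd$ of length at
least two enter the chain together at $c=1/2$, and contribute nothing to
the sum. Each fixed point contributes $F$. A random permutation has one
fixed point on average, so Theorem~\ref{th_discoord} is sharp.
\end{example}

\begin{theorem}\label{th_exact}
Let $0<\theta\le1$ and $N\ge2(1+\theta)(K+1)$. If a scheme with linear
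placement achieves $(M,R)$, and $t=KM/N$, then
\begin{equation}\label{eq_exact}
1+R\ge(K+1)\bigl(2\theta-\theta^2(1+t)\bigr).
\end{equation}
In particular $(1+t)(1+R)\ge K+1$ if $t\ge1$ and $N\ge3(K+1)$. For such
$N$ and for $t\in[K]$, the least rate of a scheme with linear placement
is exactly $(K-t)/(t+1)$.
\end{theorem}

\begin{theorem}\label{th_general}
Let $K\le N$. If a scheme with linear placement achieves $(M,R)$, and
$t=KM/N$, then
$$
(1+t)(1+R)\ge K+1-K/N .
$$
\end{theorem}

The lower bounds in these two theorems use only demands with distinct
entries.

\begin{theorem}\label{th_many}
Let $K\ge N$ and $0\le M\le N$, and fix a finite field. The infimum,
$R^*$, of the rates of schemes with linear placement and cache size $M$
satisfies
$$
\frac{N}{1+M}-1\le R^*\le\frac{N}{1+M}.
$$
\end{theorem}

\begin{theorem}\label{th_dual}
Let $N=K$, and require decoding only for demands with distinct entries.
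If a linear scheme achieves $(M,R)$, and $MF$ is a positive integer, then
a linear scheme over the same field achieves
$$
(M',R')=\Bigl(\frac1M,\ N-\frac{N-R}{M}\Bigr).
$$
\end{theorem}

\section{The Exchange Lemma and the Discoordination Bound}
\label{se_exchange}

The goal of this section is to prove Theorem~\ref{th_discoord}. The idea
is to see how the chain moves when one unused document is revealed.

\subsection{The Response to a Subspace}

Let $L_c=L_c(\cA)$. For a subspace $V$, let $L^+_c=L_c(\cA,V)$; it
contains $L_c+V$ by Lemma~\ref{le_mono}. The {\em response of $\cA$ to
$V$} is the function
$$
y_V(c)=\sum_k\bigl(\dim(A_k|L_c)-\dim(A_k|L^+_c)\bigr).
$$
It is non-negative, and it vanishes for $c\ge1$.

\begin{lemma}\label{le_response}
For all $c\ge0$ we have
\begin{align}
\sum_kI(A_k;V|L_c)&\le y_V(c),\label{eq_resp1}\\
\int_0^cy_V(x)\,dx-c\,y_V(c)&\le\dim(V\cap L_c).\label{eq_resp2}
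\end{align}
In particular $\int_0^1y_V\le\dim V$.
\end{lemma}

\begin{proof}
The first inequality holds because $L^+_c\supset L_c+V$. For the second,
compute $\phi_c(L^+_c)-\phi_c(L_c)$ from the definition and from
Lemma~\ref{le_chain}(3). This gives
$$
\dim(L^+_c/L_c)-c\,y_V(c)=\dim V-\int_0^cy_V .
$$
Now use $\dim(L^+_c/L_c)\ge\dim(V|L_c)$. The last claim is the case
$c=1$.
\end{proof}

\subsection{The Exchange Lemma}

\begin{lemma}[The Exchange Lemma]\label{le_exchange}
Let $Z_1,\ldots,Z_K$ be fixed subspaces. Let $(V_0,\ldots,V_K)$ be a
random tuple of subspaces that takes finitely many values, and whose law
is unchanged when $V_0$ is exchanged with any $V_k$. Set $A_k=Z_k+V_k$,
$L_c=L_c(\cA)$, and $L^+_c=L_c(\cA,V_0)$. Then for all $c\ge0$,
$$
\EE\sum_{k=1}^K\dim(V_k|Z_k+L^+_c)\ \ge\
\EE\sum_{k=1}^K\dim(V_k|L_c)-\EE\,y_{V_0}(c).
$$
\end{lemma}

\begin{proof}
Fix $k$, and let $\tilde L^+_c$ be the value of $L^+_c$ after $V_0$ and
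$V_k$ are exchanged. Its base is $V_k$. Its family has $k$-th member
$Z_k+V_0$, and the other members are unchanged. Since
$A_k\subset(Z_k+V_0)+V_k$, Lemma~\ref{le_mono} gives
$\tilde L^+_c\supset L_c+V_k$. Moreover $\tilde L^+_c$ and $L^+_c$ have
the same law. Hence
$$
\EE\dim(Z_k|L^+_c)\le\EE\dim(Z_k|V_k+L_c)
=\EE\bigl[\dim(A_k|L_c)-\dim(V_k|L_c)\bigr].
$$
Subtract both sides from $\EE\dim(A_k|L^+_c)$, and sum over $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{th_discoord}}

For a random demand $\dd$, set
\begin{equation}\label{eq_ru}
r(c)=\frac1F\,\EE\sum_k\dim(W_{d_k}|Z_k+L^\dd_c),\qquad
u(c)=\frac1F\,\EE\sum_k\dim(W_{d_k}|L^\dd_c).
\end{equation}
Both functions vanish for $c\ge1$. We must show that $\int_0^1(u-r)\le1$.

First let $K<N$. Choose $n$ uniformly among the indices that do not occur
in $\dd$. Let $y(c)$ be $1/F$ times the expected response of
$(U^\dd_1,\ldots,U^\dd_K)$ to $W_n$. Apply Lemma~\ref{le_exchange} to
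$(W_n,W_{d_1},\ldots,W_{d_K})$. Since $L^+_c\supset L^\dd_c$, we get
\begin{equation}\label{eq_first}
r(c)\ge u(c)-y(c)\qquad\mbox{for all $c\ge0$}.
\end{equation}
Lemma~\ref{le_response} gives $\int_0^1y\le1$, as required.

Now let $K=N$. Here we use the zero subspace as an extra document. Choose
$j\in\{0,\ldots,N\}$ uniformly, independently of $\dd$. Obtain
$(V_0,\ldots,V_N)$ from $(0,W_{d_1},\ldots,W_{d_N})$ by exchanging
positions $0$ and $j$. The result is a uniformly random ordering of
$0,W_1,\ldots,W_N$, so Lemma~\ref{le_exchange} applies. By
Lemma~\ref{le_mono}, its chains satisfy
$L_c\subset L^\dd_c\subset L^+_c$, so its inequality remains true with
both chains replaced by $L^\dd_c$.

Given $\dd$ and $k\ge1$, we have $V_k=W_{d_k}$ with probability
$N/(N+1)$, and $V_k=0$ otherwise. Also $\EE\dim V_0=NF/(N+1)$.
Integrating over $[0,1]$, using Lemma~\ref{le_response}, and dividing by
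$NF/(N+1)$ gives $\int_0^1r\ge\int_0^1u-1$. \qed

\section{A Lower Bound for a Single Broadcast}\label{se_one}

In this section we show that the chain $L^\dd_c$ bounds the size of
$X_\dd$. To allow non-linear broadcasts we need the following known
inequality \cite{Christ}. We include a proof, by the doubling argument of
\cite{GN}.

\begin{lemma}\label{le_BL}
Let $Q_1,\ldots,Q_K$ be subspaces of a universe $Q$ over a finite prime
field, and let $c\ge0$. Suppose that $c\sum_k\dim(Y\cap Q_k)\le\dim Y$
for all subspaces $Y\subset Q$. Then every random element $\zeta$ of
$Q^*$ satisfies
$$
c\sum_k\bigl(\dim Q_k-H(\zeta|_{Q_k})\bigr)\le\dim Q-H(\zeta).
$$
\end{lemma}

\begin{proof}
Let $\Psi(\zeta)=H(\zeta)-c\sum_kH(\zeta|_{Q_k})$. Among the laws that
maximize $\Psi$, choose one with $H(\zeta)$ largest. It suffices to prove
the inequality for this law.

Let $\zeta'$ be an independent copy of $\zeta$. For a linear map $\pi$ we
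have
$$
2H(\pi\zeta)\ge H\bigl(\pi(\zeta+\zeta')\bigr)+H(\pi\zeta\mid\zeta+\zeta'),
$$
with equality when $\pi$ is the identity. So $2\Psi(\zeta)$ is at most
$\Psi(\zeta+\zeta')$ plus the average of $\Psi$ over the conditional laws
of $\zeta$ given $\zeta+\zeta'$. Hence $\zeta+\zeta'$ is also a
maximizer, and $H(\zeta+\zeta')\le H(\zeta)$.

This forces $\zeta+\zeta'$ to be independent of $\zeta'$. So the law of
$\zeta$ is invariant under the differences of its support, and $\zeta$ is
uniform on a coset of the annihilator of some subspace $Y$. For such
$\zeta$ the inequality is the hypothesis.
\end{proof}

\begin{proposition}\label{pr_one}
In a scheme with linear placement, for every $\dd$,
$$
RF\ge\sum_k\int_0^1\dim(W_{d_k}|Z_k+L^\dd_c)\,dc .
$$
\end{proposition}

\begin{proof}
We drop $\dd$ from the notation. For a subspace $T$, let
$J(T)=\dim T-H(T|X)$; if the scheme is linear, let $J(T)=\dim(X\cap T)$.
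In both cases $J$ is non-decreasing, $0\le J\le RF$, and
$$
J(T)+J(T')\le J(T+T')+J(T\cap T').
$$
Since user $k$ can decode,
\begin{equation}\label{eq_decode}
J(U_k)-J(T)=\dim(U_k/T)\qquad\mbox{whenever $Z_k\subset T\subset U_k$}.
\end{equation}

Let $c_i$ and $L^i$ be as in Lemma~\ref{le_chain}. We claim that for
$i\ge1$,
\begin{equation}\label{eq_layer}
J(L^i)-J(L^{i-1})\ge
c_i\sum_k\Bigl(J\bigl(L^{i-1}+(U_k\cap L^i)\bigr)-J(L^{i-1})\Bigr).
\end{equation}
Let $Q=L^i/L^{i-1}$, and let $Q_k$ be the image of $U_k\cap L^i$ in $Q$.
Since $L^{i-1}$ minimizes $\phi_{c_i}$, we have
$c_i\sum_k\dim(Y\cap Q_k)\le\dim Y$ for every subspace $Y\subset Q$. For
a linear scheme, \eqref{eq_layer} is the case where $Y$ is the image of
$X\cap L^i$.

Otherwise $\field$ is finite, and we view all spaces over its prime
field. The chain does not change: by uniqueness, the chain over the prime
field is invariant under the nonzero scalars of $\field$. Condition on
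the values of $X$ and $L^{i-1}$. The value of $L^i$ then lies in a coset
of $Q^*$. Applying Lemma~\ref{le_BL} and averaging gives
\eqref{eq_layer}.

By supermodularity, the $k$-th term of \eqref{eq_layer} is at least
$J(U_k\cap L^i)-J(U_k\cap L^{i-1})$. Summing over $i$, and using
$U_k\subset L^s$, we get
$$
RF\ge\sum_k\int_0^1\bigl(J(U_k)-J(U_k\cap L_c)\bigr)\,dc .
$$
The integrand is at least $J(U_k)-J\bigl(Z_k+(U_k\cap L_c)\bigr)$. By
\eqref{eq_decode} and the modular law, this equals
$\dim(W_{d_k}|Z_k+L_c)$.
\end{proof}

\begin{remark}
If we only assume that $H(W_{d_k}|Z_k,X_\dd)\le\epsilon F$, then
\eqref{eq_decode} holds up to $\epsilon F$. All of our lower bounds for
linear placement then hold with $R+K\epsilon$ in place of $R$. By Fano's
inequality, they therefore apply to schemes with vanishing error
probability.
\end{remark}

\section{Proof of the Main Lower Bounds}\label{se_lower}

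In this section we fix a scheme with linear placement and $K\le N$, and
prove Theorems~\ref{th_general} and~\ref{th_exact}. Let $r$ and $u$ be as
in \eqref{eq_ru}. By Proposition~\ref{pr_one},
\begin{equation}\label{eq_R}
R\ge\int_0^1r(c)\,dc .
\end{equation}

\subsection{Entry Times}

It is convenient to describe the values of $c$ at which the documents
enter the chain by two random variables. Let $\xi\in(0,1]$ have the law
$$
\Pr[\xi>c]=u(c)/K .
$$
For $K<N$, let $n$ and $y$ be as in \eqref{eq_first}, and let
$\xi'\in(0,\infty]$ have the law
$$
\Pr[\xi'>c]=v(c),\qquad\mbox{where}\quad
v(c)=\frac1F\,\EE\dim(W_n|L^\dd_c).
$$
So $\xi$ refers to the demanded documents and $\xi'$ to the others. If
$K=N$, terms that involve $\xi'$ are omitted.

\begin{lemma}\label{le_count}
Let $g$ be an absolutely continuous, non-decreasing function on
$[0,\infty)$ with $g(0)=0$. Suppose that $h(c)=g(c)/c$ is non-increasing
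and tends to $h(\infty)=0$. Then
\begin{equation}\label{eq_count}
K\,\EE h(\xi)+(N-K)\,\EE h(\xi')\le KM\,g(1)+\int_0^1r\,dg .
\end{equation}
Also
\begin{equation}\label{eq_count2}
K\,\EE[1/\xi]+(N-K)\,\EE[1/\xi']\le K(M+1).
\end{equation}
\end{lemma}

\begin{proof}
Let $h$ be any continuous non-increasing function on $(0,\infty]$ with
$h(\infty)=0$. The documents are independent, so
$\sum_{m=1}^N\dim(W_m\cap L^\dd_c)\le\dim L^\dd_c$. Integrate this
against $-dh$, take expectations, and use \eqref{eq_tie}. We find that
$K\,\EE h(\xi)+(N-K)\,\EE h(\xi')$ is at most
$$
\frac1F\,\EE\sum_k\sum_{i\ge1}c_ih(c_i)
\bigl(\dim(U^\dd_k|L^{i-1})-\dim(U^\dd_k|L^i)\bigr).
$$
For $h(c)=1/c$ the inner sum is $\dim U^\dd_k\le(M+1)F$, which gives
\eqref{eq_count2}. For $h(c)=g(c)/c$ the inner sum is
$\int_0^1\dim(U^\dd_k|L^\dd_c)\,dg$. Since
$\dim(U^\dd_k|L^\dd_c)\le MF+\dim(W_{d_k}|Z_k+L^\dd_c)$, we get
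\eqref{eq_count}.
\end{proof}

Inequality \eqref{eq_first} bounds $r$ in terms of the demanded
documents. We need a second bound, in terms of the other documents, and a
way to integrate $y$.

\begin{lemma}\label{le_second}
Let $K<N$. For all $0\le c<\infty$,
\begin{equation}\label{eq_second}
r(\hat c)\ge Kv(c)-y(c).
\end{equation}
If $\sigma$ is bounded, absolutely continuous, and non-increasing on
$[0,\infty)$, and tends to $\sigma(\infty)=0$, then
\begin{equation}\label{eq_y}
\int_0^\infty y(c)\,d\bigl(c\,\sigma(c)\bigr)\le\EE\,\sigma(\xi').
\end{equation}
\end{lemma}

\begin{proof}
Let $\dd(k)$ be $\dd$ with its $k$-th entry replaced by $n$; this is
again a random demand. Lemma~\ref{le_chain}(4) gives
$L^{\dd(k)}_{\hat c}\subset L^\dd_c$. Hence
$$
\dim\bigl(W_n\bigm|Z_k+L^{\dd(k)}_{\hat c}\bigr)
\ge\dim(W_n|U^\dd_k+L^\dd_c)
=\dim(W_n|L^\dd_c)-I(U^\dd_k;W_n|L^\dd_c).
$$
Summing over $k$, using \eqref{eq_resp1}, and taking expectations gives
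\eqref{eq_second}.

Integration by parts shows that the left side of \eqref{eq_y} equals
$$
\int_0^\infty\Bigl(\int_0^cy(x)\,dx-c\,y(c)\Bigr)\,\bigl(-d\sigma(c)\bigr).
$$
By \eqref{eq_resp2}, the integrand is at most $1-v(c)=\Pr[\xi'\le c]$.
This gives \eqref{eq_y}.
\end{proof}

\subsection{Proof of Theorem~\ref{th_general}}

By \eqref{eq_R} and Theorem~\ref{th_discoord}, $1+R\ge K\,\EE\xi$. So by
Jensen's inequality,
$$
\EE[1/\xi]\ge K/(1+R).
$$
If $K<N$, integrate \eqref{eq_second} against $d\hat c$, and apply
\eqref{eq_y} with $\sigma(c)=1-\hat c$. This gives
$1+R\ge(K+1)\,\EE[\xi'/(1+\xi')]$, and so
$$
1+\EE[1/\xi']\ge(K+1)/(1+R).
$$
Substituting both bounds into \eqref{eq_count2} yields
$$
(KM+N)(1+R)\ge K^2+(N-K)(K+1)=N(K+1)-K .
$$
Now divide by $N$. \qed

\subsection{Proof of Theorem~\ref{th_exact}}

The above proof loses something in the estimate
$\dim U^\dd_k\le(M+1)F$, which is strict for the scheme of \cite{MN}. To
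avoid this we use \eqref{eq_count}, and we combine \eqref{eq_first} and
\eqref{eq_second} with weights that depend on $c$.

Let $\eta=(K+1)/N$. The hypothesis says that $2\eta(1+\theta)\le1$; in
particular $K<N$. Throughout we write $x=\hat c$, so that $1/x=1+1/c$.
Define
\begin{align*}
g(c)&=\eta\bigl(\theta^2-\max(\theta-c,0)^2\bigr),&
\alpha(c)&=2\eta\theta-g(c)/c,\\
\beta(c)&=x-\alpha(x)-g(x),&
\sigma(c)&=\bigl(\alpha(c)+\beta(c)\bigr)/c,
\end{align*}
extended to $0$ and $\infty$ by continuity. Then
$\beta(c)=x-2\eta\theta+g(x)/c$, and hence
\begin{equation}\label{eq_ab}
\alpha(c)+\beta(c)=x-\frac{g(c)-g(x)}{c},\qquad
\sigma(c)=1-x-\frac{g(c)-g(x)}{c^2}.
\end{equation}

\smallskip\noindent
{\em Step 1: $g,\alpha,\beta$ are non-decreasing and vanish at $0$, and
$\sigma$ is non-increasing with $\sigma(\infty)=0$.}

This is clear for $g$. We have $\alpha(c)=\eta c$ for $c\le\theta$ and
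$\alpha(c)=\eta(2\theta-\theta^2/c)$ for $c\ge\theta$. So $\alpha$ is
increasing and concave, and $g(c)/c$ and $\alpha(c)/c$ are
non-increasing.

For $x\ge\theta$ we have $d\beta/dx=1-\eta\theta^2/x^2\ge0$, and
$\sigma=1-x$ by \eqref{eq_ab}. For $x\le\theta$ we have
$\beta=bx+\eta x^2$, where $b=1-\eta-2\eta\theta$. The hypothesis says
exactly that $b\ge\eta$. So $\beta$ is increasing in this range, and
$\beta/c=(1-x)(b+\eta x)$ is non-increasing. Hence
$\sigma=\alpha/c+\beta/c$ is non-increasing in this range as well.

\smallskip\noindent
{\em Step 2: reduction to a function of one variable.}

By \eqref{eq_R}, the definition of $\beta$, and the vanishing of $r$ on
$[1,\infty)$,
$$
R\ge\int_0^1r\,dg+\int_0^\infty r(c)\,d\alpha(c)
+\int_0^\infty r(\hat c)\,d\beta(c).
$$
Apply \eqref{eq_first} to the second integral and \eqref{eq_second} to
the third. The terms in $y$ combine to $-\int y\,d(c\sigma)$, to which we
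apply \eqref{eq_y}. This gives
$$
R\ge\int_0^1r\,dg+K\,\EE\alpha(\xi)+K\,\EE\beta(\xi')-\EE\sigma(\xi').
$$
Since $g(c)/c=2\eta\theta-\alpha(c)$, inequality \eqref{eq_count} says
that
$$
\int_0^1r\,dg+K\,\EE\alpha(\xi)+(N-K)\,\EE\alpha(\xi')
\ge2\eta\theta N-\eta\theta^2KM=(K+1)(2\theta-\theta^2t).
$$
Therefore
\begin{equation}\label{eq_T}
R\ge(K+1)(2\theta-\theta^2t)+\EE\,T(\xi'),
\qquad\mbox{where}\quad T=K(\alpha+\beta)-N\alpha-\sigma .
\end{equation}

\smallskip\noindent
{\em Step 3: $T\ge-1-(K+1)\theta^2$.}

Let $0<c<\infty$. By \eqref{eq_ab},
$$
T(c)=(K+1)(x-2\theta)-1+\frac{Ng(x)}{c}
+\bigl(g(c)-g(x)\bigr)\Bigl(\frac{N-K}{c}+\frac1{c^2}\Bigr).
$$
The last term is non-negative, since $x\le c$. Using $1/c=1/x-1\le1/x$,
we also have
$$
\frac{Ng(x)}{c}\ge
(K+1)\Bigl(\frac{\theta^2}{x}-\theta^2-\frac{(\theta-x)^2}{x}\Bigr)
=(K+1)(2\theta-x-\theta^2).
$$
This proves the claim, which extends to $c=\infty$ by continuity.

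\smallskip
Step 3 and \eqref{eq_T} give \eqref{eq_exact}. If $t\ge1$ and
$N\ge3(K+1)$, we may take $\theta=1/(1+t)\le1/2$, and we obtain
$(1+t)(1+R)\ge K+1$. For $t\in[K]$ the linear scheme of \cite{MN} attains
this bound. \qed

\section{A Scheme for Any Number of Users}\label{se_scheme}

In this section we prove Theorem~\ref{th_many}. The lower bound is
Theorem~\ref{th_general}, applied to $N$ of the users. For the upper
bound, the case $M=0$ is trivial, and by continuity it suffices to
achieve $R=N/(1+M)$ when $M=z/f$ with $z,f$ positive integers.

Let $m=f+z$. After passing to a finite extension of $\field$, we may
choose a Cauchy matrix $(a_{ij})$ with $0\le i<z$ and $0\le j<f$. All of
its square submatrices are invertible. Let
$\Omega=({\mathbb Z}/m{\mathbb Z})^{[K]\times[N]}$, with standard
generators $e_{kn}$. Document $n$ consists of symbols $w_n^j(\omega)$,
for $0\le j<f$ and $\omega\in\Omega$. User $k$ stores
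\begin{equation}\label{eq_cache}
\sum_{n=1}^N\sum_{j=0}^{f-1}a_{ij}\,w_n^j\bigl(\omega+(f+i-j)e_{kn}\bigr),
\qquad 0\le i<z,\quad\omega\in\Omega .
\end{equation}
Given $\dd$, let $\chi(\omega)=\sum_k\omega_{k,d_k}$. The server sends
every $w_n^j(\omega)$ with $\chi(\omega)\in\{0,\ldots,f-1\}$. So the
cache size is $z/f=M$, and the rate is $Nf/m=N/(1+M)$.

Let us check that user $k$ can decode document $n=d_k$. Fix $\omega_0$
with $\chi(\omega_0)=0$, and set $\omega_h=\omega_0+he_{kn}$. Every point
of $\Omega$ has this form, and $\chi(\omega_h)=h$. The missing symbols
are the $w_n^j(\omega_{f+p})$ with $0\le p<z$.

Consider \eqref{eq_cache} at $\omega_h$, with $0\le h<f$. For $n'\ne n$,
adding a multiple of $e_{kn'}$ does not change $\chi$, so all terms from
document $n'$ have been broadcast. Hence, with $s=i+h$, the user knows
$\sum_ja_{ij}w_n^j(\omega_{f+s-j})$. The missing symbols in this sum are
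those with $j$ in
$$
J_s=\{j:\ 0\le j<f,\ 0\le s-j<z\}.
$$
For fixed $s$ there is one such equation for each $i$ with $0\le i<z$ and
$0\le s-i<f$, which makes $|J_s|$ equations. Their matrix is a square
submatrix of $(a_{ij})$, so the user can solve them. The symbol
$w_n^j(\omega_{f+p})$ is recovered at $s=j+p$. \qed

\begin{remark}
For $M=1$ and $K\to\infty$, the best rate with uncoded caches is
asymptotic to $(1-1/e)N$ for large $N$ \cite{YMAuncoded}. By
Theorem~\ref{th_many}, the best rate with linear caches lies between
$N/2-1$ and $N/2$. So linear coding in the caches gains a constant factor
when there are many users, but gains at most half of a document at $M=1$
when $K=N$.
\end{remark}

\section{A Duality for $N=K$}\label{se_dual}

In this section we show that transposing the placement matrix exchanges
the roles of documents and caches.

\begin{proof}[Proof of Theorem~\ref{th_dual}]
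Let $z=MF$. Write the documents as vectors $w_n\in\field^F$, and cache
$k$ as $\sum_nG_{kn}w_n\in\field^z$, adding zero rows if necessary. Let
$G=(G_{kn})$. For a permutation $\dd$, consider block matrices $D$ with
$F\times z$ blocks that vanish outside of the positions $(d_k,k)$. A
linear broadcast serves $\dd$ iff it determines $(I-DG)w$ for some such
$D$. So for each $\dd$ there is such a $D$ with
${\rm Rank}(I-DG)\le RF$.

Now take $N$ documents of size $z$, and let $G^{\rm T}$ define $N$ caches
of size $F$. The matrix $D^{\rm T}$ has the block pattern required for
the demand $\dd^{-1}$. The map $G$ takes $\ker(I-DG)$ isomorphically to
$\ker(I-GD)$, with inverse $D$. Hence
$$
{\rm Rank}(I-D^{\rm T}G^{\rm T})={\rm Rank}(I-GD)\le Nz-(N-R)F .
$$
Dividing by $z$ gives the theorem.
\end{proof}

\begin{corollary}\label{co_small}
For $K\ge N$, every linear scheme satisfies
$$
R\ge\frac{N}{1+M}-\min(1,M).
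$$
\end{corollary}

\begin{proof}
We may assume that $K=N$. The right side is decreasing in $M$, so we may
also assume that $MF$ is an integer. The case $M=0$ is trivial. Otherwise
Theorems~\ref{th_general} and~\ref{th_dual} give $(1+M)(1+R)\ge N$ and
$(1+M')(1+R')\ge N$. The latter is equivalent to $R\ge N/(1+M)-M$.
\end{proof}

\begin{example}
The duality preserves the curve $(1+M)(1+R)=N+1$. It takes the point
$\bigl(q,(N-q)/(q+1)\bigr)$ of \cite{MN} to
$$
\Bigl(\frac1q,\ N-\frac{N+1}{q+1}\Bigr),\qquad q\in[N],
$$
which are the points of G\'omez-Vilardeb\'o \cite{GV}. By
Corollary~\ref{co_small}, these are within $1/(q(q+1))$ of optimal among
linear schemes. The point $(1/N,N-1)$ of \cite{CFL} is dual to the
trivial point $(N,0)$. For $N=3$, the point $(1/2,5/3)$ of \cite{GV,FT}
is dual to $(2,1/3)$.
\end{example}

\section{Concluding Remarks}\label{se_conclusion}

We finish with three open problems.

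First, we conjecture that $(1+t)(1+R)\ge K+1$ holds under linear
placement for all $N\ge K$. Apart from giving $K<N$, the hypothesis on
$N$ in Theorem~\ref{th_exact} is needed only in Step~1 of its proof. For
$N=K=3$, the points $(1/3,2)$, $(1/2,5/3)$, $(3/5,3/2)$, and $(1,1)$ of
\cite{CFL,GV,CX,MN} all lie on the conjectured curve.

Second, for $K<N$ one would like to know the optimal rate when $t$ is not
an integer. For $K=N$, Theorem~\ref{th_many} shows that it follows the
curve \eqref{eq_hyperbola} to within one document. For fixed non-integer
$M$ and large $N$, this is well below the polygon that joins the corner
points.

Third, we use the linearity of the caches to build the canonical chain,
and Lemma~\ref{le_mono} depends on intersections of subspaces. It would
be interesting to find a version of the exchange lemma for arbitrary
random variables.

\end{document}
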